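# POLYNOMIAL UNCROSSING IN LATTICES, IN SEPARATION SYSTEMS AND ON SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncrossing step moves some weight, not necessarily as much as possible, from two crossing objects to at most two others. We consider arbitrary systems of such steps in which laminar families have at most $\ell$ members. Suppose that one extra unit can be absorbed by any laminar integral weighting in $\tau$ integral steps. We prove that any weighting of $m$ objects can then be made laminar in a number of steps polynomial in $m$, $\ell$ and $\tau$. This gives strongly polynomial uncrossing, in terms of $m$ and $\ell$, in every lattice and every universe of separations. By a different method, which uses linear programming, we also treat uncrossable families of cycles on orientable surfaces of any genus. Given a shortest-cycle oracle, an exactly optimal fractional packing in which any two cycles cross at most once can be found in polynomial time.

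## 1. INTRODUCTION

Let $\mathcal S$ be a set with a symmetric irreflexive relation, called *crossing*. Suppose that each crossing pair $X,Y$ has one or more *resolutions*, each a multiset of at most two members of $\mathcal S-\{X,Y\}$. We call these data an *uncrossing system*. A family without crossing pairs is *laminar*. The system has *rank at most* $\ell$ if no laminar family has more than $\ell$ members. The main examples are as follows.

(Ex1): $\mathcal S$ is a lattice whose chains have at most $\ell$ elements. Incomparable elements $x,y$ cross, and their resolution is $\{x\wedge y,x\vee y\}$. Neither distributivity nor modularity is assumed. For the partitions of an $n$-set, $\ell=n$.

(Ex2): Take a *universe of separations*, that is, a lattice with an order-reversing involution $*$ (cf. [DHL]). The members of $\mathcal S$ are the pairs $\{x,x^*\}$. Two pairs cross if no element of one is comparable with an element of the other. Each choice of representatives $x,y$ gives a resolution, represented by $x\wedge y$ and $x\vee y$. Bipartitions of a set are a special case, and so are the vertex separations (bisets) of network design.

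(Ex3): $\mathcal S$ consists of the *set-pairs* $(A,B)$ of [FJ], where $A$ and $B$ are nonempty subsets of a finite set. Put $(A,B)\le(A',B')$ if $A\subseteq A'$ and $B\supseteq B'$. Two incomparable pairs cross if $A\cap A'$ and $B\cap B'$ are nonempty. Their resolution consists of the meet $(A\cap A',B\cup B')$ and the join $(A\cup A',B\cap B')$.

A *subsystem* is obtained by keeping a subset of $\mathcal S$ and at least one resolution of each crossing pair in it. Discarded objects are deleted from the resolutions. In applications one keeps the resolutions that do not worsen a given objective, for instance a skew-supermodular one.

A *weighting* is a function $f:\mathcal S\to\mathbb R^+$ with finite support. It is laminar if its support is. We write $\|f\|$ for the sum of its values, and $1_X$, $1_H$ for characteristic functions. A *step* of *amount* $\alpha$ does the following:

(i) it takes crossing $X,Y$ with $0<\alpha\le\min\{f(X),f(Y)\}$, and a resolution of $X,Y$;

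(ii) it subtracts $\alpha$ at $X$ and $Y$, and adds $\alpha$ at each member of the resolution.

A step is *integral* if $\alpha$ is an integer. A sequence of steps *uncrosses* $f$ if it ends with a laminar weighting. A number $\tau\ge1$ is an *insertion bound* if $g+1_X$ can be uncrossed by at most $\tau$ integral steps, for every laminar integral $g$ and every $X\in\mathcal S$. Our main result is that this special case governs all others.

**Theorem 1.** *Let an uncrossing system have rank at most $\ell$ and insertion bound $\tau$. Let $f$ be a weighting with support of size $m$, and put $s:=m+\ell^2$. Then $f$ can be uncrossed in $O(\tau s^3(s+\ell\tau))$ steps. If $f$ is integral, the steps can be chosen integral.*

Insertion is itself a case with $m\le\ell+1$. So, for a class of systems, integral processes of length polynomial in $m$ and $\ell$ exist *if and only if* there is an insertion bound polynomial in $\ell$.

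The proof gives a strongly polynomial algorithm, given a routine for insertion. The numbers of arithmetic operations and of calls to the routine are polynomial in $m,\ell,\tau$, and for rational $f$ all numbers have polynomial size. In the integral version, taking an integer part counts as one operation.

We say that a system satisfies the *corner condition* if, for every resolution $R$ of every crossing pair $X,Y$:

(C1) no member of $R$ crosses $X$ or $Y$;

(C2) each $Z\in\mathcal S$ crosses at most as many members of $R$, counted with multiplicity, as of $\{X,Y\}$.

**Theorem 2.** *A system of rank at most $\ell$ that satisfies the corner condition has insertion bound $\ell$. Hence any weighting with support of size $m$ can be uncrossed in $O(\ell(m+\ell^2)^4)$ steps, integral if the weighting is. The condition holds in (Ex1)–(Ex3) and in all their subsystems.*

Here the algorithm needs only an oracle that recognizes crossing pairs and returns some resolution.

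Our last result concerns a situation where crossings can only be reduced. Let $G=(V,E)$ be a loopless graph embedded in an orientable surface. Two distinct cycles *cross at* a component $P$ of their intersection if, after $P$ is contracted, their four edge-ends alternate around the new vertex. A family $\mathcal C$ of simple cycles is *uncrossable* if

(1) for any $X,Y\in\mathcal C$ with distinct common vertices $v,w$, the $v$–$w$ paths of $X$ and of $Y$ can be named $X_1,X_2$ and $Y_1,Y_2$ so that each of $X_1+Y_2$ and $Y_1+X_2$ contains a member of $\mathcal C$.

By [STV, Theorem 22], this property follows from the original definition in [GW]. Examples are all cycles, the odd cycles, the directed cycles of a digraph, and the cycles with exactly one demand edge in a multiflow problem. A *weight oracle* returns a shortest member of $\mathcal C$ for given nonnegative edge lengths. The *load* of an edge or vertex is the total weight of the cycles containing it.

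**Theorem 3.** *Given $G$ embedded in an orientable surface of any genus, a weight oracle for an uncrossable family $\mathcal C$, and a rational weighting $f$ of $\mathcal C$, one can find in polynomial time a rational weighting $g$ of $\mathcal C$ such that $\|g\|=\|f\|$, no load of $g$ exceeds the corresponding load of $f$, and any two cycles in the support of $g$ cross at most once.*

In particular, if $f$ is an optimal fractional packing for edge or vertex capacities, then so is $g$. The algorithm uses linear programming rather than uncrossing steps, and it need not preserve integrality.

**Remark.** Hurkens, Lovász, Schrijver and Tardos [HLST] showed how to turn weighted sets into a chain in a strongly polynomial number of steps. Karzanov [K1, K2] extended this to cross-closed families, and Hirai [H] to skew-supermodular functions, with $O(n^3m)$ steps on an $n$-set. Fleiner [F] gave a polynomial algorithm for set-pairs. The strategies of Karzanov and Hirai rely on the ground set, through a reduction to intervals of a cyclic order.

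Theorem 2 covers all these systems and needs no ground set. It uses little more than the two facts (1.1) and (1.2) singled out in [K1]. In return, its bound is larger than those of [HLST, K2, H], and our amounts may be smaller than $\min\{f(X),f(Y)\}$. Theorem 1 is false without this freedom (Remark 2.4).

For surfaces, Huang, Mari, Mathieu and Vygen [HMMV, Lemma 7] obtained the conclusion of Theorem 3 for multiflows with $\|g\|\ge(1-\varepsilon)\|f\|$. Schlomberg, Thiele and Vygen [STV] extended this to uncrossable families. They avoided the loss in the planar case by means of Karzanov's theorem. Theorem 3 avoids it in every genus.

We need two standard tools.

(1.1) [LLL, Proposition 1.39] *Given rationals $\rho_1,\dots,\rho_n$ and $0<\varepsilon<1$, one can find in polynomial time integers $a_1,\dots,a_n,q$ with $|q\rho_i-a_i|\le\varepsilon$ for all $i$ and $1\le q\le2^{n(n+1)/4}\varepsilon^{-n}$.*

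(1.2) [GLS, Chapter 6] *Let a linear program have a finite optimum, polynomially many rows, and implicitly given columns of polynomial size. If the dual constraints can be separated in polynomial time, then optimal primal and dual solutions can be found in polynomial time.*

## 2. PROOF OF THEOREM 1

We first obtain a weakly polynomial process by scaling, in the manner of [EK]. We then collect objects that are too heavy ever to disappear, like the abundant arcs of [O]. To find them we use simultaneous Diophantine approximation, which was first applied to strong polynomiality in [FT]. Here no linear program with small coefficients is available to certify a rounded instance. Instead we uncross two neighbouring integral approximations and compare the outcomes.

Put $t:=2^\tau$.

**Lemma 2.1.** *If $g$ is laminar, any sequence of at most $\tau$ steps starting from $g+1_X$ has total amount less than $t$.*

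*Proof.* Let $\nu$ be the current weight outside $\operatorname{supp}g$. Initially $\nu\le1$. Every crossing pair has a member outside $\operatorname{supp}g$. So a step has amount $\alpha\le\nu$, and it increases $\nu$ by at most $\alpha$. Hence the $j$-th amount is at most $2^{j-1}$. □

Let $H$ be a laminar family and $a$ an integral weighting that vanishes on $H$. An *$H$-plan* for $a$ is a sequence of integral steps starting from $a$, in which the members of $H$ are in unlimited supply. Thus only the weights outside $H$ must stay nonnegative. The final weighting $u$ outside $H$ is the *outcome* of the plan, and we require $H\cup\operatorname{supp}u$ to be laminar.

**Lemma 2.2.** *Let $k\ge0$ be an integer such that $H\cup\operatorname{supp}\lfloor a/2^k\rfloor$ is laminar. Then $a$ has an $H$-plan with at most $\tau k\,|\operatorname{supp}a|$ steps and total amount at most $t\|a\|$.*

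*Proof.* For $k=0$ take the empty plan. Otherwise write $a=2a'+e$, where $e$ has values $0$ and $1$. Take a plan for $a'$ by induction and double its amounts. This is a plan for $2a'$.

Now add the units of $e$ one at a time. If $u$ is the current outcome and $1_X$ is the next unit, append at most $\tau$ integral steps that uncross $t1_H+u+1_X$. By Lemma 2.1, every member of $H$ keeps a positive weight during these steps. So the support of the new outcome, together with $H$, is laminar. Each unit adds at most $\tau$ steps and at most $t$ to the total amount, and both bounds follow. □

Define the integers

$$c:=2t+1,\qquad K:=2s(c+1)^\ell,\qquad M:=2cK+1,\qquad Q:=2^{s^2}(8M)^s,$$

where we take $\tau$ to be an integer, as we may. Then $\log Q=O(s(s+\ell\tau))$.

**Lemma 2.3.** *Let $r\ne0$ be a weighting with support of size at most $s$. There are a number $\mu>0$ and an integral weighting $a\neq0$, with values at most $Q$ and $\operatorname{supp}a\subseteq\operatorname{supp}r$, such that*

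$$|r(X)-M\mu\,a(X)|\le\mu\quad\text{for all }X. \tag{2}$$

*If $\max r\ge4M^2Q^2$, then $\mu$ can be chosen to be an integer.*

*Proof.* Put $R:=\max r$. Round the nonzero values of $r/R$ to within $1/(8MQ)$ by bisection, and apply (1.1) with $\varepsilon=1/(8M)$. We get integers $1\le q\le Q$ and $a(X)$ with $|qr(X)/R-a(X)|\le1/(4M)$. Hence $0\le a(X)\le q$, with $a(X)=q$ where $r(X)=R$.

For $\mu_0:=R/(qM)$ we have $|r(X)-M\mu_0a(X)|\le\mu_0/4$, so $\mu=\mu_0$ satisfies (2). If $R\ge4M^2Q^2$, then $\mu_0\ge4MQ$. For $\mu:=\lfloor\mu_0\rfloor$ the error is then at most $\mu_0/4+MQ\le\mu_0/2\le\mu$. □

We first prove the theorem without regard to integrality. The process consists of *phases*. At the start of a phase the current weighting is $h+r$, where $h$ is supported on a laminar family $H$, $r$ vanishes on $H$, and

$$h(X)>c\|r\|\ \text{ for all }X\in H,\qquad |\operatorname{supp}r|\le m+\ell|H|\le s. \tag{3}$$

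Initially $H=\emptyset$ and $r=f$. We stop when $r=0$.

In a phase, take $a$ and $\mu$ from Lemma 2.3, and put $b:=a-1_{\operatorname{supp}a}$. Apply Lemma 2.2, with the least $k$ for which $2^k>Q$, to obtain $H$-plans for $a$ and $b$. Denote their outcomes by $u$ and $w$. No step has been performed yet.

To *run* a plan with factor $\theta$ is to perform its steps with all amounts multiplied by $\theta$. We shall run the two plans with factors $\theta,\theta'\ge0$ such that $\theta a+\theta'b\le r$. Outside $H$ this replaces $\theta a+\theta'b$ by $\theta u+\theta'w$. The total amount is at most $t\|r\|$, so all steps are legal by (3). Each step takes weight from at least one object outside $H$. Therefore, at the end of the phase,

(4) each member of $H$ has weight greater than $(t+1)\|r\|$, and the total weight outside $H$ is at most $(t+1)\|r\|$.

The factors depend on the outcomes.

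*Case 1.* $u=0$. Run the plan for $a$ with factor $\theta:=\min\{r(X)/a(X):a(X)>0\}$. Then $r$ becomes $r-\theta a$, which has a smaller support. The value $c\|r\|$ drops by $c\theta\|a\|$, while each weight on $H$ drops by at most $t\theta\|a\|$. So (3) is preserved.

In the other two cases we find a nonempty family $N$ outside $H$ such that

(5) $H\cup N$ is laminar, and each member of $N$ has weight greater than $c\|r'\|$, where $r'$ is the new weighting outside $H\cup N$. Moreover, $\operatorname{supp}r'\subseteq\operatorname{supp}r\cup\operatorname{supp}w$.

By (4), the members of $H$ are heavier than those of $N$. Also $|\operatorname{supp}w|\le\ell$. Hence (3) holds for $H\cup N$ and $r'$, and we begin the next phase with them.

*Case 2.* $u\ne0$ and $\|w\|\ge K$. Run the plan for $b$ with factor $M\mu$. By (2), the values of $e:=r-M\mu b$ lie between $0$ and $2M\mu$. The new weighting outside $H$ is $M\mu w+e$.

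Let $w_1\le\dots\le w_p$ be the weights of the members of $\operatorname{supp}w$, so that $p\le\ell$. Put $\sigma_j:=2s+w_1+\dots+w_j$. Since $\sigma_p>K=(c+1)^\ell\sigma_0$, some $j$ satisfies $\sigma_j>(c+1)\sigma_{j-1}$, that is, $w_j>c\sigma_{j-1}$. Let $N$ consist of the objects numbered $j,\dots,p$. Each has weight at least $M\mu w_j$, whereas $\|r'\|\le M\mu\sigma_{j-1}$. This gives (5).

*Case 3.* $u\ne0$ and $\|w\|<K$. Run the plan for $a$ with factor $(M-1)\mu$ and the plan for $b$ with factor $\mu$. By (2), the values of

$$e:=r-(M-1)\mu a-\mu b=r-M\mu a+\mu1_{\operatorname{supp}a}$$

lie between $0$ and $2\mu$. The new weighting outside $H$ is $(M-1)\mu u+\mu w+e$. Put $N:=\operatorname{supp}u$. Its members have weight at least $(M-1)\mu=2cK\mu$, whereas $\|r'\|\le\mu(\|w\|+2s)<2K\mu$. Again (5) holds.

Cases 2 and 3 enlarge $H$, so together they occur at most $\ell$ times. They add at most $\ell^2$ objects in all to the support of $r$, so Case 1 occurs at most $s$ times. Each phase has $O(\tau s\log Q)$ steps. The total is $O(\tau s^2\log Q)$, as required.

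Now let $f$ be integral. We carry out phases only while $\max r\ge4M^2Q^2$, and we choose $\mu$ integral. The steps in Cases 2 and 3 are then integral. In Case 1 we use the factor $\lfloor\theta\rfloor$. An object attaining the minimum $\theta$ is left with weight less than $Q$. We remove this weight from $r$ and set it aside. So (3) and the count of phases remain valid.

When the phases stop, restore the weights set aside. The resulting weighting $f'$ has support of size at most $\ell+2s$, and its values outside $H$ are less than $4M^2Q^2+sQ$. Thus $\operatorname{supp}\lfloor f'/2^k\rfloor\subseteq H$ for some $k=O(\log Q)$. Lemma 2.2, with the empty family in place of $H$, uncrosses $f'$ in $O(\tau s\log Q)$ further integral steps. This proves Theorem 1. □

In this construction, (1.1) and the insertion routine receive only numbers whose length is polynomial in $s$ and $\tau$. The total weight never grows. Each phase multiplies a common denominator of the weights by at most $MQ$. The algorithmic assertions following Theorem 1 are consequences of these facts.

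**Remark 2.4.** Partial amounts are necessary in Theorem 1. Let $\mathcal S=\mathbb Z_4$, and let $i$ and $i+1$ cross, with the single resolution $\{i+2\}$. Then $\ell=2$, and $2$ is an insertion bound. Indeed, by symmetry it suffices to insert $0$ into a weighting on $\{1,3\}$. If $3$ is present, use the pair $3,0$. Otherwise use $0,1$ and then, if needed, $1,2$.

Now give $0$ the weight $1$, and give $1$ the weight $(1+\sqrt5)/2$. The only step of maximum amount produces a rotated and scaled copy of this weighting. Such steps therefore never uncross it.

**Remark 2.5.** The usual termination argument by a potential function cannot replace the insertion bound. Let $\mathcal S=\{A,X_0,\dots,X_n\}$. For $i<n$ let $A$ cross $X_i$, with resolution $\{X_{i+1}\}$. Let any two of the $X_i$ cross, with empty resolution. The rank is $2$, and every integral step lowers the total weight by at least $1$. Yet the only integral process for $n1_A+1_{X_0}$ has $n$ steps.

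## 3. PROOF OF THEOREM 2

In this section integral weightings are regarded as multisets, and all steps have amount $1$. Our first observation is made for chains in [HLST].

**Lemma 3.1.** *Under the corner condition, every step decreases the number of crossing pairs in a multiset.*

*Proof.* Let $X,Y$ be replaced by $R$. The crossing pair $X,Y$ disappears. By (C2), no other member of the multiset gains crossings. A member $Z$ of $R$ crosses neither $X$ nor $Y$ by (C1), and hence crosses no member of $R$ by (C2). □

**Lemma 3.2.** *Under the corner condition, if $g$ is laminar and integral, every sequence of steps starting from $g+1_X$ has length at most $\ell$.*

*Proof.* We may assume $X\notin\operatorname{supp}g$. For $Z\in\operatorname{supp}g$, let $d(Z)$ be the number of members of the current multiset that cross $Z$. Initially $d(Z)=1$ if $Z$ crosses $X$, and $d(Z)=0$ otherwise. By (C2), $d(Z)$ never increases. A step that removes a copy of $Z$ also removes an object crossing $Z$, and by (C1) it adds none. Such a step decreases $d(Z)$.

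Thus the sequence removes at most one copy of each $Z\in\operatorname{supp}g$, and none unless $Z$ crosses $X$. So the same sequence is legal from the multiset consisting of $X$ and one copy of each $Z\in\operatorname{supp}g$ that crosses $X$. This multiset has at most $\ell$ crossing pairs. Now apply Lemma 3.1. □

A maximal sequence of steps ends with a laminar multiset. Hence $\ell$ is an insertion bound, and Theorem 1 gives the stated number of steps.

It remains to check the examples. The corner condition is clearly inherited by subsystems. In each example a resolution consists of a meet and a join, so (C1) holds. For (C2) we need two facts. If $Z$ does not cross $X$, then it crosses at most one member of the resolution. If $Z$ crosses neither $X$ nor $Y$, then it crosses no member.

(Ex1). If $z\le x$, then $z\le x\vee y$. If $z\ge x$, then $z\ge x\wedge y$. If $z$ is comparable with both of the incomparable elements $x,y$, then it lies below both or above both. In either case it is comparable with $x\wedge y$ and with $x\vee y$.

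(Ex2). The first fact follows as in (Ex1), using a representative of $Z$ comparable with $x$. The second is the well-known fish lemma (cf. [DHL]), whose proof is short. We may choose the representatives so that $z\le x$. Then $z\ge y$ and $z\ge y^*$ are impossible, since $X$ and $Y$ cross. So we may also assume $z\le y$. The members of the two resolutions are represented by $x\wedge y$, $x\vee y$, $x\vee y^*$ and $x^*\vee y$, and $z$ lies below all four.

(Ex3). Call $Z$ *low* for $X$ if $Z\le X$ or their second sets are disjoint. Call it *high* for $X$ if $Z\ge X$ or their first sets are disjoint. Then $Z$ does not cross $X$ exactly when it is low or high for $X$. If $Z$ is low for $X$ or $Y$, it is low for their join. If it is high for $X$ or $Y$, it is high for their meet.

By symmetry, only the case where $Z$ is low for both remains. If $Z\le X$, then the second set of $Z$ contains that of $X$ and so meets that of $Y$, which forces $Z\le Y$. Hence either $Z$ lies below both, or its second set misses both second sets. In either case $Z$ is low for the meet.

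Theorem 2 is proved. □

**Remark 3.3.** For vertex separations the rank is polynomial. Consider the pairs $(A,B)$ with $A\cup B=V$, where $|V|=n$, ordered as in (Ex3) and with $(A,B)^*=(B,A)$. Keep those with $A-B$ and $B-A$ nonempty. Fix $u\ne v$. The members of a laminar family that can be written with $u\in A-B$ and $v\in B-A$ form a chain, along which $|A|-|B|$ increases. There are at most $2n$ of them, so $\ell\le n^3$.

## 4. PROOF OF THEOREM 3

Assume $f\ne0$. As in the planar case [STV], we begin by making the cycles short. Minimize $\sum_Xg(X)|E(X)|$ over the weightings $g$ of $\mathcal C$ with $\|g\|=\|f\|$ and with edge loads at most those of $f$. The dual constraints are

$$\sum_{e\in E(X)}(1+z(e))\ge\Lambda\qquad(X\in\mathcal C),$$

with $z\ge0$, and the weight oracle separates them. By (1.2) we find optimal solutions $f_0$ and $(z,\Lambda)$.

From now on, lengths refer to the positive function $1+z$. Let $\mathcal T$ be the family of shortest members of $\mathcal C$. By complementary slackness these have length $\Lambda$, and $f_0$ is supported on $\mathcal T$. We shall find $g$ on $\mathcal T$ with the same edge loads as $f_0$. Then $\|g\|=\|f_0\|$, because all the cycles have the same length. The vertex loads also agree, since the load of a vertex is half the sum of the loads of its edges.

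Apply (1) to $X,Y\in\mathcal T$. The two closed walks have total length $2\Lambda$, and each contains a cycle of length at least $\Lambda$. Hence

(6) $X_1+Y_2$ and $Y_1+X_2$ are themselves members of $\mathcal T$, and $X_1$ and $Y_1$ have equal length.

We call this an *exchange at $v,w$*. It can be found with the oracle, which tests whether an edge set contains a member of $\mathcal C$ when given lengths $0$ on that set and $1$ elsewhere. A special case of (6) is:

(7) if $X,Y\in\mathcal T$ contain $v$–$w$ paths $P,P'$, respectively, both shorter than $\Lambda/2$, then $P$ and $P'$ have equal length, and replacing $P'$ by $P$ in $Y$ gives a member of $\mathcal T$.

We use (7) to describe large subfamilies of $\mathcal T$ concisely. A *traversal* is a member of $\mathcal T$ with a starting vertex $x$ and a direction. For $j=1,2$, let $e_j$ be its directed edge that begins at distance at most $j\Lambda/3$ from the start and ends at a greater distance than $j\Lambda/3$. The *type* of the traversal is $\theta=(x,e_1,e_2)$.

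A visit to a vertex $v$ gets the *label* $(\theta,j,v)$, where $j=0$, $1$ or $2$ according as the distance travelled lies in $[0,\Lambda/3]$, $(\Lambda/3,2\Lambda/3]$ or $(2\Lambda/3,\Lambda]$. The visits with a given $j$ form a path of length at most $\Lambda/3$, called *part $j$*. Its ends are determined by $\theta$. Part $1$ is absent exactly when $e_1=e_2$.

For a set $\mathcal K$ of traversals, form a digraph $D(\mathcal K)$ on the labels that occur in them. Each edge of each traversal gives an arc between consecutive labels, marked with that edge. Arcs with the same ends and mark are identified. There are $O(|V||E|^3)$ possible arcs. A *route* is a directed walk from $(\theta,0,x)$ to $(\theta,2,x)$, where $x$ is the starting vertex of $\theta$.

**Lemma 4.1.** *The digraph $D(\mathcal K)$ is acyclic, and the marks along any route form a member of $\mathcal T$.*

*Proof.* Let two traversals $X,Y$, not necessarily in $\mathcal K$, share the label $(\theta,j,v)$. In $Y$, replace the parts before part $j$, and the piece of part $j$ up to $v$, by the corresponding pieces of $X$, one at a time. Corresponding pieces have the same ends and length at most $\Lambda/3$. So either both are single vertices or (7) applies. We obtain a traversal that follows $X$ up to the common label and $Y$ afterwards. Corresponding pieces have equal length, so all visits keep their labels.

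By induction on the number of arcs, every directed walk from $(\theta,0,x)$ is therefore an initial piece of a labelled traversal. Such walks have at most $|V|$ arcs, and every label of $D(\mathcal K)$ is reached by one of them. Hence there is no directed cycle. Finally, $(\theta,2,x)$ occurs only at the end of a traversal. □

Let $\mathcal W=\mathcal W(\mathcal K)\subseteq\mathcal T$ be the family of cycles given by routes.

**Lemma 4.2.** *If $f_0$ is supported on $\mathcal W$, one can find in polynomial time a weighting $g$ of $\mathcal W$ with the same edge loads and with the following property. For any two cycles in its support that cross at least twice, one can find an exchange between them that produces a cycle outside $\mathcal W$.*

*Proof.* Number the vertices $v_1,\dots,v_n$. The *$i$-segments* of a cycle are the pieces obtained by cutting it at all its vertices among $v_i,\dots,v_n$. If there is at most one such vertex, the whole cycle is a single segment. For a weighting $g$, let $y_i(g)$ assign to each $i$-segment the total weight of the cycles having that segment. It determines the edge loads of $g$.

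We construct weightings $g_0,\dots,g_n$ of $\mathcal W$ with the edge loads of $f_0$. In each of them the cycles of the support have linearly independent incidence vectors. So the support has at most $|E|$ members, and the weights have polynomial size. The usual Carathéodory reduction achieves independence by shrinking the support without changing the edge loads. Applied to $f_0$, it gives $g_0$.

Suppose that $g_{i-1}$ is known. Let $\Sigma_i$ be the set of $i$-segments of the cycles in its support. A *branch* is a member of $\Sigma_i$ directed so as to start at $v_i$. A segment with both ends at $v_i$ gives two branches. No branch is an initial piece of another, since each stops when it first arrives in $\{v_i,\dots,v_n\}$.

Order the branches lexicographically, as is done for paths in [DKK]. Different first edges are compared in the clockwise order at $v_i$, read from a fixed edge. Branches that separate at a later vertex are compared in the clockwise order there, read from their common incoming edge. Number the branches $1,\dots,k$ accordingly.

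Let $X$ be a cycle whose $i$-segments lie in $\Sigma_i$. If $X$ contains $v_i$ and its two branches have numbers $a,b$, put

$$\gamma_i(X):=|a-b|\,(k-|a-b|).$$

Otherwise put $\gamma_i(X):=0$. Call a weighting $g$ of $\mathcal W$ *$i$-optimal* if $y_i(g)$ is supported on $\Sigma_i$ and $g$ minimizes $\sum_Xg(X)\gamma_i(X)$ among the weightings of $\mathcal W$ with the same $y_i$. Find an $i$-optimal $g$ with $y_i(g)=y_i(g_{i-1})$, and obtain $g_i$ from it by the Carathéodory reduction.

This linear program can be solved by (1.2). The weights of cycles within $\{v_1,\dots,v_{i-1}\}$ are prescribed, so we leave these cycles out. For separation we are given numbers $\pi(\sigma)$, $\sigma\in\Sigma_i$. We must minimize $\gamma_i(X)$ minus the sum of $\pi$ over the segments of $X$, among the $X\in\mathcal W$ composed of members of $\Sigma_i$.

To do so, follow a route in $D(\mathcal K)$ while recording the current directed segment and the position in it. Charge $-\pi(\sigma)$ on entering $\sigma$, and charge $\gamma_i$ on passing $v_i$. Require the final record to agree with the initial one. For each initial record this is a shortest path problem in an acyclic digraph of polynomial size.

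**Claim.** *The weighting $g_i$ is $j$-optimal for every $j\le i$.*

*Proof.* Cutting the $(j+1)$-segments at $v_j$ shows that $y_{j+1}(g)$ determines both $y_j(g)$ and $\sum_Xg(X)\gamma_j(X)$. So a change that preserves $y_i$ preserves $j$-optimality for all $j<i$.

Next, let $g$ be $j$-optimal and $\operatorname{supp}g'\subseteq\operatorname{supp}g$. Then $g'$ is $j$-optimal too. For if $g''$ were cheaper than $g'$ with the same $y_j$, then $g+\varepsilon(g''-g')$ would improve on $g$ for small $\varepsilon>0$. The claim follows by induction on $i$. □

Put $g:=g_n$. Suppose that $X,Y\in\operatorname{supp}g$ cross at two components $P,P'$ of their intersection. Let $v_i$ and $v_j$ be the vertices of largest index in $P$ and $P'$, named so that $i<j$.

All other vertices of $P$ precede $v_i$. So each of the four branches of $X$ and $Y$ at $v_i$ runs along $P$ to an end of $P$ and includes the edge by which its cycle leaves $P$. Contracting an edge inserts the clockwise order at one end, read from that edge, into the clockwise order at the other end. Hence the order of the four branches, read cyclically, is the order of the four leaving edge-ends after $P$ is contracted. The branches of $X$ and $Y$ are therefore distinct and alternate.

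Their numbers divide a circle of length $k$ into consecutive arcs of positive lengths $d_1,d_2,d_3,d_4$, and

$$\gamma_i(X)+\gamma_i(Y)=(d_1+d_2)(d_3+d_4)+(d_2+d_3)(d_4+d_1).$$

Let $X',Y'$ result from an exchange at $v_i,v_j$. Cycles are cut into $i$-segments at both of these vertices, so $X',Y'$ together have the same $i$-segments as $X,Y$. Each of $X',Y'$ has one branch of $X$ and one of $Y$. Expanding the products shows that $\gamma_i(X')+\gamma_i(Y')$ is less than the displayed sum by $2d_1d_3$ or by $2d_2d_4$.

If both $X'$ and $Y'$ belonged to $\mathcal W$, moving a small weight from $X,Y$ to $X',Y'$ would contradict the $i$-optimality of $g$. This proves the lemma. □

To finish, let $\mathcal K$ initially contain one traversal of each cycle in $\operatorname{supp}f_0$, and apply Lemma 4.2. If no two cycles in the support of $g$ cross more than once, we are done. Otherwise add to $\mathcal K$ traversals of the two cycles produced by the exchange, and repeat. One of these cycles was outside $\mathcal W(\mathcal K)$, so $D(\mathcal K)$ gains an arc. There are therefore $O(|V||E|^3)$ repetitions, and Theorem 3 follows. □
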